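# A short convergence proof for a primal dual semismooth Newton method for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theory of SSNCP, the semismooth Newton method of Deng, Hu, Deng and Wen. We give a short, self-contained proof of its global convergence theorem at full strength. The existing proof relies on an averagedness property that the residual map does not have. We use instead a smooth merit function, the gap between the augmented Lagrangian and its Moreau envelope. The accompanying local and complexity theorems cannot be proved at full strength, because a $1\times1$ problem refutes both as stated. We prove corrected versions under additional hypotheses. The corrected local theorem still requires neither strict complementarity nor nonsingularity.

## 1 Introduction

This paper concerns the method SSNCP of [5] for the semidefinite programming (SDP) problem

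$$\min\ \langle c,x\rangle+h(x)\quad\text{s.t.}\quad \mathcal Ax\in\mathcal Q,\ \ x\in\mathcal K. \tag{1}$$

Here $\mathcal K=\mathbb S^n_+$, the map $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear, $\mathcal Q$ is a box, and $h$ is the indicator function of an entrywise box $\mathcal H\subset\mathbb S^n$. The method applies regularized Newton steps to a monotone equation $F(w)=0$. Three results are stated for it in [5, Section 4]:

- global convergence of the residual;
- local superlinear convergence under an error bound;
- an iteration bound $\widetilde{\mathcal O}(\varepsilon^{-3/2})$.

### 1.1 Literature review

The global analysis in [5] extends that of [4], and the result is invoked again in [6]. It views a heavily regularized Newton step as a perturbed forward step and distinguishes cases according to how often the line search succeeds. We keep both ideas. However, [5, Section 4.1] and [4, arXiv version, Lemma 2.5(iv)] infer from monotonicity and Lipschitz continuity that $I-sF$ is nonexpansive for some $s>0$. Example 1 below shows that this fails for SDP. We know of no earlier proof that avoids this step.

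The flow $\dot w=-F(w)$ has been studied in control theory. Dissipation estimates like (5) below are standard there [7]. Lyapunov functions with cross terms appear in [15], and ones built from Lagrangian values appear in [14]. Our merit function is related to regularized gap functions [10] and to the use of the Moreau envelope as a potential in weakly convex minimization [3]. We have not seen its descent property along $-F$ elsewhere.

The local analysis of regularized Newton methods under an error bound follows a known pattern [13, 16], extended to active manifolds in [12]. The eigenvalue correction is due to Feng, Ding and Li [9], who use it to obtain a nonsingular Jacobian. Smoothness on strata of fixed inertia is developed in [1], and corrections for degenerate polyhedral problems are studied in [8, 11].

### 1.2 Contributions

(1) We prove the global convergence theorem of [5] for all of its parameters, including every exponent $\beta\in(1/3,1]$ and inexact Newton solves (Theorem 4). The iterates need not be bounded. The proof uses one inequality for $F$ and the mean value theorem, and needs neither fixed-point theory nor external lemmas on sequences.

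(2) We disprove the local theorem of [5] as stated (Proposition 5). We then prove its conclusions near any point in the relative interior of the solution set, for a suitable generalized Jacobian and suitable thresholds (Lemma 6 and Theorem 7).

(3) We disprove the complexity bound of [5] in its stated generality. For $\beta<1$ and bounded iterates we prove the bound $\widetilde{\mathcal O}(\varepsilon^{-1/(1-\beta)})$ (Theorem 8).

### 1.3 Notation

We write $\Pi_\Omega$ for the projection onto a closed convex set $\Omega$, $N_\Omega$ for its normal cone, ri for relative interior, and $a^+=\max(a,0)$. The letter $C$ denotes positive constants that are independent of the iteration index and may change between occurrences. The relation $a\asymp b$ means $b/C\le a\le Cb$.

### 1.4 Organization

Section 2 derives the basic inequality for $F$. Section 3 recalls the algorithm, Section 4 contains the convergence analysis, and Section 5 concludes.

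## 2 Preliminaries

### 2.1 The saddle point problem

Put $X=(x,u,q)$, $\Omega=\mathcal K\times\mathcal Q\times\mathcal H$, $\mathcal BX=(\mathcal Ax-u,\ x-q)$, $\bar c=(c,0,0)$ and $b=0$. Then (1) becomes

$$\min\ \langle\bar c,X\rangle\quad\text{s.t.}\quad\mathcal BX=b,\ \ X\in\Omega,\tag{2}$$

with multiplier $\xi=(y,z)$. For a standard SDP with constraint $\mathcal Ax=b$, the method uses only $(y,x)$. This is (2) with $\mathcal B=\mathcal A$ and $\Omega=\mathcal K$, and everything below covers both forms.

**Assumption 1.** Problem (2) has a KKT point.

By Fenchel duality, this follows from the standing assumption of [5] that the dual problem is solvable and satisfies Slater's condition.

Fix $\sigma>0$. For $w=(\xi,X)$ let

$$V(w)=X+\sigma(\mathcal B^*\xi-\bar c),\qquad P(w)=\Pi_\Omega(V(w)).$$

The augmented Lagrangian is

$$\Phi(w)=\frac1{2\sigma}\left(\|V\|^2-\|V-P\|^2-\|X\|^2\right)-\langle b,\xi\rangle .$$

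### 2.2 The monotone system

The gradient of $\frac12(\|V\|^2-\|V-\Pi_\Omega V\|^2)$ with respect to $V$ is $\Pi_\Omega V$. Hence $\nabla\Phi=(f,-g)$, where

$$F=(f,g),\qquad f=\mathcal BP-b,\qquad g=(X-P)/\sigma \tag{3}$$

is the residual map of [5]. Its zeros are characterized by $\mathcal BX=b$ and $\mathcal B^*\xi-\bar c\in N_\Omega(X)$, so they form the KKT set $W_*$. The maps $F$ and $\nabla\Phi$ have the same norm and a common Lipschitz constant $L$.

**Lemma 1.** *Let $0<t\le\sigma/2$, and let $\Delta$ denote the difference of values at any two points. Then*

$$\langle\Delta F,\ \Delta w+t\,\Delta\nabla\Phi\rangle\ge t\|\Delta F\|^2.\tag{4}$$

*Proof.* Using $\sigma\mathcal B^*\Delta\xi=\Delta V-\Delta X$ and the firm nonexpansiveness of $\Pi_\Omega$, we get

$$\sigma\langle\Delta F,\Delta w\rangle=\langle\Delta P,\Delta V-\Delta P\rangle+\|\Delta X-\Delta P\|^2\ge\sigma^2\|\Delta g\|^2.\tag{5}$$

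Also $\langle\Delta F,\Delta\nabla\Phi\rangle=\|\Delta f\|^2-\|\Delta g\|^2$. The left side of (4) is therefore at least $t\|\Delta f\|^2+(\sigma-t)\|\Delta g\|^2$. ∎

Without the term $t\,\Delta\nabla\Phi$, inequality (4) would say that $F$ is cocoercive. That is false.

**Example 1.** Take the standard SDP with $n=m=1$, $\mathcal A=1$, $b=c=0$, and let $\sigma=1$. Then

$$F(y,x)=\big((x+y)^+,\ x-(x+y)^+\big),\qquad W_*=\{(y,0):y\le0\}.$$

The dual point $y=-1$ is optimal and strictly feasible. Since $|x|\le|f|+|g|$ and $y^+\le|g|$, the error bound $\operatorname{dist}(w,W_*)\le3\|F(w)\|$ holds everywhere.

For the points $(1,1)$ and $(1,0)$ we have $\Delta w=(0,1)$ and $\Delta F=(1,0)$. Thus $\|\Delta w-s\Delta F\|^2=1+s^2$, and $I-sF$ is not nonexpansive for any $s>0$.

## 3 The semismooth Newton method

### 3.1 Generalized Jacobians

The generalized Jacobians of $F$ at $w$ have the form

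$$Jv=\big(\mathcal BDH,\ (v_X-DH)/\sigma\big),\qquad H=v_X+\sigma\mathcal B^*v_\xi,$$

where $D\in\partial\Pi_\Omega(V(w))$ is self-adjoint with $0\preceq D\preceq I$. They satisfy $\|J\|\le L$, and the computation in (5) gives

$$\sigma\langle Jv,v\rangle=\langle DH,H-DH\rangle+\|v_X-DH\|^2\ge0.\tag{6}$$

Consequently,

$$\|(J+\tau I)v\|^2\ge\|Jv\|^2+\tau^2\|v\|^2\qquad(\tau>0).\tag{7}$$

The rest of this subsection and Section 3.2 are not needed for global convergence.

A *kink* of $V$ is a zero eigenvalue of its first block $V_x$, or an entry of another block that equals an endpoint of its interval. One-point intervals have no kinks. For a weight $\omega\in[0,1]$ and $V_x=Q\operatorname{diag}(\lambda)Q^\top$, let $D_\omega$ act on the first block by

$$H_x\mapsto Q\big(\Sigma\circ Q^\top H_xQ\big)Q^\top,\qquad\Sigma_{ij}=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|},\qquad\frac00:=\omega.$$

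On each remaining entry, $D_\omega$ is the derivative of the scalar projection, taken to be $\omega$ at a kink. The weight may differ between blocks. In each block $D_0$ and $D_1$ are limits of derivatives, so $D_\omega\in\partial\Pi_\Omega(V)$.

We denote the resulting Jacobian by $J_\omega(w)$. The formula in [5, Section 3.4] uses $\omega=0$ in the semidefinite block.

### 3.2 The correction step

Given thresholds $\theta,\rho,l\ge0$, the correction $\mathcal P$ changes only $X$:

- It subtracts $\sum_{|\lambda_i|<\theta/2}\lambda_iQ_iQ_i^\top$ from $x$.
- Let $a$ be the endpoint nearest to $u_i$ of an interval $\mathcal Q_i$ with more than one point. If $|u_i-a|<\rho/2$ and $\sigma|y_i|\le\rho/2$, it resets $u_i$ so that $u_i-\sigma y_i=a$.
- It treats the entries of $(q,z)$ likewise, with threshold $l$.

### 3.3 The globalized method

The parameters are $\nu\in(0,1)$, $\beta\in(1/3,1]$, $\kappa,\kappa_1>0$, $\gamma>1$, integers $\zeta\ge1$ and $i_{\max}\ge0$, thresholds $\theta^k,\rho^k,l^k\ge0$, and numbers $\varsigma_k\ge0$ with $\sum\varsigma_k^2<\infty$.

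Write $F_k=F(w^k)$ and $I_k=\{\max(1,k-\zeta+1),\dots,k\}$. For a generalized Jacobian $J^k$ at $w^k$, let $d(\tau)$ solve

$$(J^k+\tau I)d=-F_k+\eta^k,\qquad\|\eta^k\|\le C_\eta k^{-\beta}.\tag{8}$$

**Algorithm 1** (SSNCP [5]). For $k=1,2,\dots$, while $F_k\ne0$:

1. For $i=0,\dots,i_{\max}$, form $\tilde w=\mathcal P\big(w^k+d(\kappa\gamma^i\|F_k\|)\big)$. Take as $w^{k+1}$ the first $\tilde w$ satisfying
$$\|F(\tilde w)\|\le\nu\max_{j\in I_k}\|F_j\|+\varsigma_k.\tag{9}$$
We call this an *accepted step*.
2. If there is none, set $w^{k+1}=w^k+d(\kappa_1k^\beta)$. We call this a *safeguard step*.

If the algorithm stops, it has found a solution, so we consider infinite runs.

## 4 Convergence analysis

### 4.1 Global convergence

An accepted step controls the residual by construction. For safeguard steps we use two smooth functions that decrease along $-F$. Fix $w_*\in W_*$ and a number $t\in(0,\sigma/2]$ so small that

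$$tL\le\tfrac12,\qquad\nu^2\,\frac{1+tL}{1-tL}<1.\tag{10}$$

Define

$$\Psi(w)=\frac2t\max_{w'}\Big\{\Phi(w)-\Phi(w')-\frac{\|w'-w\|^2}{2t}\Big\},\qquad E(w)=\frac12\|w-w_*\|^2+t\big(\Phi(w)-\Phi(w_*)\big).$$

Thus $\Psi$ is a multiple of the gap between $\Phi$ and its Moreau envelope. The envelope minimizes over all variables, including those in which $\Phi$ is concave.

**Lemma 2.** *The functions $\Psi$ and $E$ are continuously differentiable, and*

$$\frac{\|F\|^2}{1+tL}\le\Psi\le\frac{\|F\|^2}{1-tL},\qquad\langle\nabla\Psi,F\rangle\ge\frac t2\|\nabla\Psi\|^2,\tag{11}$$

$$E\ge\tfrac14\|w-w_*\|^2,\qquad\|\nabla E\|\le\tfrac32\|w-w_*\|,\qquad\langle\nabla E,F\rangle\ge t\|F\|^2.\tag{12}$$

*Proof.* The difference $\Phi(w)-\Phi(w')$ is within $\frac L2\|w-w'\|^2$ of $\langle\nabla\Phi(w),w-w'\rangle$. Maximizing the two resulting quadratics gives the bounds on $\Psi$.

The function $\phi=\frac12\|\cdot\|^2+t\Phi$ is strongly convex, so its conjugate $\phi^*$ is $C^1$ with $\nabla\phi^*=(\nabla\phi)^{-1}$. Expanding the square shows that $\Psi=\frac2{t^2}(\phi+\phi^*-\|\cdot\|^2)$. Hence

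$$\nabla\Psi(w)=\frac2t\big(\nabla\Phi(w)-\nabla\Phi(w')\big),\qquad\text{where }w'+t\nabla\Phi(w')=w.$$

For the pair $w,w'$ we have $\Delta w+t\Delta\nabla\Phi=t\nabla\Phi(w)$. Since $F$ and $\nabla\Phi$ differ only in the sign of one block, Lemma 1 gives

$$\langle\Delta\nabla\Phi,F(w)\rangle=\langle\Delta F,\nabla\Phi(w)\rangle\ge\|\Delta F\|^2=\|\Delta\nabla\Phi\|^2.$$

This proves (11).

Next, $\nabla E(w)=w-w_*+t\nabla\Phi(w)$ and $\nabla\Phi(w_*)=0$. The first two bounds in (12) follow from $tL\le\frac12$, and the third is Lemma 1 for the pair $w,w_*$. ∎

Write $\Psi_k=\Psi(w^k)$, $E_k=E(w^k)$, and

$$\alpha_k=\frac1{\kappa_1k^\beta},\qquad\epsilon_k=\alpha_k\|F_k\|+\|\eta^k\|.$$

The range $\beta\in(1/3,1]$ says exactly that $\sum\alpha_k^3<\infty$ and $\sum\alpha_k=\infty$.

**Lemma 3.** *If step $k$ is a safeguard step, then*

$$\Psi_{k+1}\le\Psi_k+C\alpha_k\epsilon_k^2,\tag{13}$$

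$$E_{k+1}\le E_k-\tfrac t2\alpha_k\|F_k\|^2+C\alpha_k\epsilon_k\big(\sqrt{E_k}+\epsilon_k\big).\tag{14}$$

*Proof.* Let $d=w^{k+1}-w^k$. By (7) and (8), $\|d\|\le\alpha_k(\|F_k\|+\|\eta^k\|)\le C\epsilon_k$. For every point $w$ of the segment $[w^k,w^{k+1}]$, equation (8) can be written as

$$d=-\alpha_k\big(F(w)+e\big),\qquad e=F_k-F(w)+J^kd-\eta^k,$$

and $\|e\|\le2L\|d\|+\|\eta^k\|\le C\epsilon_k$. By the mean value theorem and (11), some such $w$ satisfies

$$\Psi_{k+1}-\Psi_k=\langle\nabla\Psi(w),d\rangle\le\alpha_k\Big(-\frac t2\|\nabla\Psi(w)\|^2+\|\nabla\Psi(w)\|\,\|e\|\Big)\le\frac{\alpha_k}{2t}\|e\|^2.$$

This is (13). In the same way, (12) gives a point $w$ of the segment with

$$E_{k+1}-E_k\le\alpha_k\big(-t\|F(w)\|^2+\|\nabla E(w)\|\,\|e\|\big).$$

Now (14) follows from $\|F(w)\|^2\ge\frac12\|F_k\|^2-L^2\|d\|^2$ and $\|\nabla E(w)\|\le3\sqrt{E_k}+\frac32\|d\|$. ∎

**Theorem 4.** *Under Assumption 1, every sequence generated by Algorithm 1 satisfies $F(w^k)\to0$.*

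*Proof.* For a safeguard step, (11) and (13) give

$$\Psi_{k+1}\le(1+C_0\alpha_k^3)\Psi_k+C\alpha_k\|\eta^k\|^2$$

with a fixed $C_0$. For an accepted step, square (9) and use (10), (11) and Young's inequality. This gives a fixed $\bar\nu\in(0,1)$ with

$$\Psi_{k+1}\le\bar\nu\max_{j\in I_k}\Psi_j+C\varsigma_k^2.$$

Set

$$\psi_k=\frac{\Psi_k}{\prod_{j<k}(1+C_0\alpha_j^3)},\qquad m_k=\max_{j\in I_k}\psi_j,\qquad a_k=C\big(\alpha_k\|\eta^k\|^2+\varsigma_k^2\big).$$

Then $\psi_k\asymp\|F_k\|^2$, $\sum a_k<\infty$, and

$$\psi_{k+1}\le\begin{cases}\psi_k+a_k&\text{for a safeguard step,}\\ \bar\nu m_k+a_k&\text{for an accepted step.}\end{cases}\tag{15}$$

In both cases $m_{k+1}\le m_k+a_k$, so $m_k$ has a finite limit $m_\infty$. It remains to show that $m_\infty=0$.

*Case 1: infinitely many steps are accepted.* If step $k$ is accepted, induction on (15) gives $\psi_j\le\bar\nu m_k+\sum_{i=k}^{j-1}a_i$ for all $j>k$. Therefore

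$$m_{k+\zeta}\le\bar\nu m_k+\sum_{i=k}^{k+\zeta-1}a_i.\tag{16}$$

Letting $k\to\infty$ along accepted steps yields $m_\infty\le\bar\nu m_\infty$, so $m_\infty=0$.

*Case 2: all late steps are safeguard steps.* By (15), $\psi_k$ converges, and its limit must be $m_\infty$. Suppose $m_\infty>0$. Then $\|F_k\|\asymp1$ and $\epsilon_k\le C\alpha_k$ for large $k$. By (14) and Young's inequality, there is $c_0>0$ such that, for large $k$,

$$E_{k+1}\le E_k-2c_0\alpha_k+C\alpha_k^2\sqrt{E_k}\le(1+C\alpha_k^3)E_k-c_0\alpha_k.$$

Thus the nonnegative sequence $E_k$ is bounded. Summing the inequality gives $\sum\alpha_k<\infty$, a contradiction. ∎

### 4.2 Local convergence

Fix $\hat w\in W_*$ and put $\hat V=V(\hat w)$. For $w$ near $\hat w$, define the *small part* $S(w)$ of $V(w)$ as follows. Its first block is $\sum\lambda_iQ_iQ_i^\top$, summed over the eigenvalues that tend to zero as $w\to\hat w$. Each other entry equals $V_i(w)-\hat V_i$ if it is a kink of $\hat V$, and zero otherwise. Near $\hat w$, the active manifold of [5] is

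$$\mathcal M=\{w:S(w)=0\}.$$

The local theorem in [5, Section 4.2] assumes the error bound

$$\operatorname{dist}(w,W_*)\le C\|F(w)\|\quad\text{near }W_*,\tag{17}$$

together with accurate Newton solves and small positive thresholds. It considers an iterate in $\mathcal M$ that is close to $\hat w$ and has $\hat w$ as its nearest solution. It asserts that all later steps are accepted with $i=0$, and that the iterates stay in $\mathcal M$ and converge superlinearly to a solution in $\mathcal M$.

**Proposition 5.** *This assertion fails in Example 1 with the Jacobian $J_0$, exact solves and any constant threshold $\theta>0$.*

*Proof.* Take $\hat w=0$, so that $\mathcal M=\{x+y=0\}$. Start at $w=(s,-s)$, where $s\in(0,\theta/2)$ is arbitrarily small. This point lies in $\mathcal M$, and its nearest solution is $\hat w$.

Here $F(w)=(0,-s)$ and $J_0(w)=\operatorname{diag}(0,1)$. For every $\tau>0$ we get

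$$d(\tau)=\Big(0,\frac s{1+\tau}\Big),\qquad V(w+d(\tau))=\frac s{1+\tau}\in\Big(0,\frac\theta2\Big).$$

The correction therefore undoes the step: $\mathcal P(w+d(\tau))=w$. As long as steps are accepted, the sequence stays at the nonsolution $w$. Once $\varsigma_k<(1-\nu)s$, test (9) fails for every $i$, and the safeguard step leaves $\mathcal M$. ∎

In this example $\ker J_0(\hat w)$ contains a direction that leaves $W_*$. Condition (L3) below excludes such directions.

Let $\mu\in(0,\infty]$ be the smallest nonzero number among the moduli of the eigenvalues of $\hat V_x$ and the distances from the other entries of $\hat V$ to the endpoints of their intervals. One-point intervals are ignored.

**Assumption 2.**

- (L1) $J^k=J_\omega(w^k)$ for a fixed $\omega$, and $\|\eta^k\|\le C\|F_k\|^p$ for some $p\in(1,2]$.
- (L2) The thresholds lie in $[\underline\theta,\mu)$ for some $\underline\theta>0$.
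- (L3) With $\hat J=J_\omega(\hat w)$, we have $\hat w+v\in W_*$ for all small $v\in\ker\hat J$.

Under (L2), the correction near $\hat w$ acts on exactly the kinks of $\hat V$. This is clear for eigenvalues. At a scalar kink, $\hat u_i$ is an endpoint and $\hat y_i=0$. At any other entry subject to correction, either $\sigma|\hat y_i|\ge\mu$ or $\hat u_i$ is at least $\mu$ from the endpoints. The same holds for $(q,z)$. Thus

$$\mathcal P(w)=w-(0,S(w))\in\mathcal M.\tag{18}$$

We next extend $F|_{\mathcal M}$ smoothly. Define $\tilde F$ by replacing $P$ in (3) with $\tilde P=\Pi_\Omega(V-S)+\omega S$. We use the following standard fact. If a scalar function $\varphi$ is analytic near the spectrum of $A=Q\operatorname{diag}(\lambda)Q^\top$, then the matrix function it induces is analytic near $A$. Its derivative is $H\mapsto Q(\Gamma\circ Q^\top HQ)Q^\top$, where $\Gamma_{ij}$ is the divided difference of $\varphi$ at $\lambda_i,\lambda_j$ [2, Theorem V.3.3].

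The first blocks of $S$ and $\tilde P$ are such functions of $V_x$. Near the negative, zero and positive eigenvalues of $\hat V_x$, their scalar functions are $(0,\lambda,0)$ and $(0,\omega\lambda,\lambda)$, respectively. Their other entries are locally affine. Hence $S$ and $\tilde F$ are analytic near $\hat w$, and

$$\|F-\tilde F\|\le C\|S\|,\qquad\tilde F'=J_\omega\ \text{ on }\mathcal M.\tag{19}$$

**Lemma 6.** *If (17) holds near $\hat w$, $\hat w\in\operatorname{ri}W_*$ and $0<\omega<1$, then (L3) holds.*

*Proof.* Let $\hat Jv=0$, and let $H$ be as in Section 3.1. By (6), $\langle D_\omega H,H-D_\omega H\rangle=0$. In the eigenbasis of $\hat V_x$, the operator $D_\omega$ multiplies each entry by a number in $[0,1]$. So $H$ vanishes at the entries with multiplier $\omega$. These include the scalar kinks and the positions with $\lambda_i=\lambda_j=0$.

By the derivative formula, this means $S'(\hat w)v=0$. Both $S(\hat w+sv)$ and $\tilde F(\hat w+sv)$ are therefore $O(s^2)$. By (19) and (17), $\operatorname{dist}(\hat w+sv,W_*)=O(s^2)$, so $v$ is parallel to the affine hull of $W_*$. Since $\hat w\in\operatorname{ri}W_*$, (L3) follows. ∎

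**Theorem 7.** *Under Assumption 2, there is $\delta>0$ with the following property. If $w^{k_0}\in\mathcal M$ and $\|w^{k_0}-\hat w\|<\delta$, then:*

1. *For all $k\ge k_0$, step $k$ is accepted with $i=0$, and $w^k\in\mathcal M$.*
2. *The iterates converge to some $w_\infty\in W_*\cap\mathcal M$, and for $k\ge k_0$,*
$$\|F_{k+1}\|\le C\|F_k\|^p,\qquad\|w^k-w_\infty\|\le C\|F_k\|^{p-1}.$$

*In particular, the iterates converge with R-order at least $p$, and Q-quadratically if $p=2$.*

*Proof.* Let $Z=\hat w+\ker\hat J$ and $r(w)=\operatorname{dist}(w,Z)$. We first check that $Z\subset\mathcal M$ near $\hat w$. For small $v\in\ker\hat J$, both $\hat w\pm v$ are solutions. The matrices $x$ and $x-V_x$ are affine in $w$ and positive semidefinite at solutions. They annihilate $\ker\hat V_x$ at the midpoint $\hat w$, and hence at $\hat w\pm v$. So the small eigenvalues of $V_x(\hat w+v)$ vanish. At a scalar kink, the same argument applies to $X_i-\hat V_i$ and $X_i-V_i$, which have a fixed sign at nearby solutions. Thus $S$ and $\tilde F$ vanish on $Z$ near $\hat w$.

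Now let $w\in\mathcal M$ be an iterate close to $\hat w$. Put $\bar w=\Pi_Z(w)$, $e=w-\bar w$, $r=\|e\|$ and $J=J_\omega(w)=\tilde F'(w)$. On $(\ker\hat J)^\perp$, the operator $J$ is uniformly bounded below, because it is close to $\hat J$. On $\ker\hat J$ it has norm at most $Cr$, because $\tilde F'(\bar w)$ vanishes there. Hence

$$\operatorname{dist}(v,\ker\hat J)\le C\big(\|Jv\|+r\|v\|\big)\quad\text{for all }v.\tag{20}$$

Taylor's formula gives $F(w)=\tilde F(w)=Je+O(r^2)$. Since $e\perp\ker\hat J$, the first trial parameter satisfies $\tau=\kappa\|F(w)\|\asymp r$. For $d=d(\tau)$ and $v=d+e$, equation (8) yields

$$(J+\tau I)v=\tau e+\big(Je-F(w)\big)+\eta=O(r^p).$$

By (7), $\|Jv\|+r\|v\|\le Cr^p$, and so $\|d\|\le Cr^{p-1}$. Since $w+d=\bar w+v$, inequality (20) gives $r(w+d)\le Cr^p$.

By (18), the correction moves $w+d$ by $\|S(w+d)\|\le C\,r(w+d)$. The corrected point $\tilde w\in\mathcal M$ therefore satisfies

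$$r(\tilde w)\le Cr^p,\qquad\|\tilde w-w\|\le Cr^{p-1}.\tag{21}$$

In a small neighborhood of $\hat w$, this gives $r(\tilde w)\le r/2$ and $\|F(\tilde w)\|\le C\|F(w)\|^p\le\nu\|F(w)\|$. The step is thus accepted with $i=0$.

By induction and (21), the total displacement after step $k_0$ is at most $C\delta^{p-1}$, so for small $\delta$ the iterates never leave that neighborhood. They converge to a point $w_\infty\in Z$, and summing (21) gives $\|w^k-w_\infty\|\le C\,r(w^k)^{p-1}$. The conclusions follow from $\|F_k\|\asymp r(w^k)\le\|w^k-w_\infty\|$. ∎

**Remark.** The set $W_*$ is convex, so $\operatorname{ri}W_*$ is nonempty whether or not a strictly complementary solution exists. With $\omega=\frac12$, Lemma 6 and Theorem 7 give superlinear convergence near every point of $\operatorname{ri}W_*$ under the error bound, even when $\hat J$ is singular. At relative boundary points, or with $\omega=0$, we obtain the result only under (L3).

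### 4.3 Complexity analysis

In [5, Section 4.3], it is claimed that $\|F_k\|^2\le\varepsilon$ is reached in $\widetilde{\mathcal O}(\varepsilon^{-3/2})$ iterations whenever

$$\varsigma_k\le Ck^{-5/3},\qquad\|\eta^k\|\le Ck^{-1}.\tag{22}$$

This fails in Example 1 with $\beta=1$, $\kappa_1=4$, $\theta^k=4$, $\varsigma_k=0$, $\eta^k=0$ and $w^1=(-1,\frac12)$. At a point $(-1,x)$ with $0<x\le\frac12$, the residual is $(0,x)$. Every corrected trial point equals $(-1,1)$, has residual norm $1$, and is rejected. Hence $x^{k+1}=\frac{4k}{4k+1}x^k$, so $\|F_k\|^2\asymp k^{-1/2}$ and the number of iterations is of order $\varepsilon^{-2}$.

The estimates of Section 4.1 give the following replacement. Its exponent tends to $3/2$ as $\beta\downarrow1/3$.

**Theorem 8.** *Suppose that Assumption 1 and (22) hold, $\beta\in(1/3,1)$, and the iterates are bounded. Then $\|F_k\|^2=O(k^{\beta-1}\log k)$. Thus $\|F_k\|^2\le\varepsilon$ after $\widetilde{\mathcal O}(\varepsilon^{-1/(1-\beta)})$ iterations.*

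*Proof.* We keep the notation from the proof of Theorem 4. By (22), $\sum_{i\ge k}a_i=O(1/k)$. Since $E_j$ and $\epsilon_j$ are bounded, (14) and Young's inequality give, at safeguard steps,

$$E_{j+1}\le E_j-\tfrac t4\alpha_j\|F_j\|^2+C(\alpha_j^3+\alpha_j/j).$$

Hence $\sum\alpha_j\psi_j\le C$ over any run of consecutive safeguard steps.

For large $k$, let $N=\lceil\log k/\log(1/\bar\nu)\rceil$. Choose $N$ blocks of consecutive steps in $[k,2k-\zeta]$, each of length at least $k/(2N)$, separated by gaps of at least $\zeta$. If every block contains an accepted step, then (16) and $m_{j+1}\le m_j+a_j$ give

$$m_{2k}\le\bar\nu^Nm_k+O(1/k)=O(1/k).$$

Otherwise some block consists of safeguard steps. Its first half contains an index $j$ with $\psi_j\le CN/(k\alpha_{2k})\le CNk^{\beta-1}$. The next $\zeta$ steps are also safeguard steps, so (15) gives $m_{j+\zeta}\le\psi_j+O(1/k)$.

In both cases $m_{2k}$ and $m_{2k+1}$ are $O(k^{\beta-1}\log k)$. ∎

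## 5 Conclusion

The residual map of SSNCP is not cocoercive, but it satisfies inequality (4). This inequality yields two smooth Lyapunov functions, which prove global convergence for the full parameter range of [5]. The local and complexity theorems of [5] are false as stated, and Theorems 7 and 8 replace them under additional hypotheses. We do not claim that these hypotheses are the weakest possible.
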